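# How much can a LIFO buffer improve a random job sequence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n$ jobs approaches a single machine and may be rearranged by a stack of capacity $\lfloor\alpha n\rfloor$. We ask how good the best reachable schedule is when the jobs are independent and identically distributed with bounded data, $\alpha>0$ is fixed and $n\to\infty$. For additive regular objectives satisfying a mild continuity condition, the scaled optimum converges, and it is approached by rules that know the distribution but see no job in advance. We determine the limits of total weighted completion time and of maximum lateness for every such distribution and capacity. For these two objectives, an unlimited stack asymptotically achieves at least the fractions $1/2$ and $1-1/e$ of the improvement offered by unrestricted resequencing, and both constants are best possible. When due dates are uniform over the horizon and independent of the other data, we also determine the limit of the weighted number of late jobs, provided that the stack is unlimited or weights equal processing times.

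## 1 Introduction

Single-machine scheduling usually assumes that jobs may be processed in any order. On a production line, however, they arrive in the order chosen by the preceding stage, and the handling equipment limits how far this order can be changed. If the preceding stage sorts by unrelated attributes, the incoming sequence is effectively random. A planner who considers installing a buffer will want to know what it can achieve on such a sequence and how large it should be.

We study this question for a buffer with a Last-In-First-Out (LIFO) policy. For this model, Nicosia et al. (2021) give polynomial dynamic programs for total weighted completion time, maximum lateness and number of late jobs. They prove that the weighted number of late jobs is NP-hard to minimize, and Pferschy et al. (2023) develop further exact methods for that case. These algorithms solve a given instance but do not predict its optimal value. In experiments with 50 and 100 random jobs, Nicosia et al. (2021, Section 7) find that the benefit of a larger stack levels off. For total weighted completion time, the gap to the unrestricted optimum rarely falls under 20%, and they name the LIFO constraint as a possible cause. We are not aware of any theoretical analysis of this effect.

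A related stream of research concerns *stack sorting*, which goes back to Knuth (1968). Its average-case results include estimates of the number of passes that a fixed rule needs to sort a permutation completely (Defant 2021; Zhang 2026). Here there is only one pass, and it is chosen optimally. Another stream deals with *reordering buffers* with random access (Räcke et al. 2002), mainly for minimizing changeover costs.

In method, the closest work is the probabilistic analysis of selection and knapsack problems (Bruss and Robertson 1991; Lueker 1998). We borrow from it the idea of putting a price on capacity and accepting items above a threshold. The new difficulty is that stack positions can be reused, so that all nested patterns of loading and unloading must be compared.

We consider $n\to\infty$ independent, identically distributed jobs with bounded data and a stack of capacity $\lfloor\alpha n\rfloor$. After proving a general limit theorem, we obtain the following results.

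- **Total weighted completion time.** A threshold rule that unloads only at the end is asymptotically optimal. If processing times and weights are independent and uniform on intervals starting at zero, the ratio to the unrestricted optimum tends to $9/7$ for every $\alpha\ge1/2$. Thus the LIFO constraint does cause a plateau.
- **Maximum lateness.** We give a formula for the limit. For unit jobs with due dates uniform on $[0,n]$, the optimum is $n\max\{1-\alpha,1/e\}+o(n)$.
- **Late jobs.** Let due dates be uniform on $[0,n]$ and independent of the other data. We find the limit for an unlimited stack, and for every capacity if weights equal processing times. In the latter case it is asymptotically optimal to unload twice, halfway and at the end, and one third of the total weight is late for every $\alpha\ge3/8$.

Section 2 states the model, and Section 3 reduces it to a deterministic problem. Sections 4 to 6 treat the three objectives. Section 7 evaluates the formulas for uniform data, and Section 8 concludes.

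## 2 Problem statement

The jobs $1,\dots,n$ arrive in this order. Job $j$ has processing time $p_j$, weight $w_j$ and due date $d_j$, and we write $P(i,j)=\sum_{k=i}^jp_k$. A move $i\to j$ puts job $i$ on the stack and reinserts it directly after all of the jobs $i+1,\dots,j$. We then write $r(i)=j$, and we set $r(i)=i$ if $i$ is not moved. When job $j$ arrives, the stack content and its total processing time are
$$B_j=\{k<j:r(k)\ge j\},\qquad H_j=\sum_{k\in B_j}p_k .$$

**Definition 1.** A schedule is *feasible* for capacity $S$ if $|B_j|\le S$ for all $j$, and $i<k\le r(i)$ implies $r(k)\le r(i)$.

This is the model of Nicosia et al. (2021): moves are sequential or nested, with nesting depth at most $S$. The jobs processed up to and including $j$ are those of $\{1,\dots,r(j)\}\setminus B_j$. Hence the completion time of $j$ is
$$C_j=P(1,r(j))-H_j. \tag{1}$$
As usual, $L_{\max}=\max_j(C_j-d_j)$, and $U_j$ is the indicator of $C_j>d_j$.

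**Definition 2.** Let $\theta=(p,w,\delta)$ be a bounded random vector with $0<p\le M$ and $w\ge0$, scaled so that $\mathbb Ep=\mathbb Ew=1$. Fix $\alpha\in(0,1]$. In a *random instance*, the vectors $\theta_j=(p_j,w_j,\delta_j)$ are independent copies of $\theta$, $d_j=n\delta_j$, and $S=\lfloor\alpha n\rfloor$.

All our theorems refer to such instances. The coordinates of $\theta$ may be dependent, and $\alpha=1$ means that the stack is unlimited. Random quantities converge in probability, and "w.h.p." means with probability tending to one. Hoeffding's inequality and a union bound give the following fact.

**Observation 3.** If $X_1,\dots,X_n$ are independent and bounded by a constant, then w.h.p. $|\sum_{j\in I}(X_j-\mathbb EX_j)|\le n^{2/3}$ for all intervals $I$ simultaneously.

In particular, w.h.p. $P(1,j)=j+o(n)$ uniformly in $j$.

## 3 Additive objective functions

We start with objectives of the form
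$$F(\sigma)=\frac1n\sum_{j=1}^n f\big(\theta_j,C_j(\sigma)/n\big).$$
We call $f$ *regular* if it is bounded, measurable and non-decreasing in its second argument $t$, and $\mathbb Ef(\theta,t)$ is continuous in $t$. Only $t\in[0,M]$ matters, so this includes $f=wt$ and weighted tardiness. It also includes $f=w\mathbf 1\{t>\delta\}$ if $\delta$ has no atoms. By monotonicity and continuity,
$$\omega(\eta):=\sup_{|t-t'|\le\eta}\mathbb E|f(\theta,t)-f(\theta,t')|\to0\qquad(\eta\to0).$$

We compare schedules with deterministic plans, in which $x\in(0,1]$ stands for position $xn$ of the input.

**Definition 4.** A *plan* $\pi$ consists of:

1. *phases* $(a_{q-1},a_q]$, where $0=a_0<\dots<a_Q=1$;
2. *unloading points* $z_q\in\{a_q,\dots,a_Q\}$ such that, for $q<q'$, either $z_q\le a_{q'-1}$ or $z_{q'}\le z_q$;
3. a measurable *selection function* $\chi(x,\theta)\in[0,1]$ such that $x\mapsto\chi(x,\cdot)$ is continuous in $L^1$ outside a countable set.

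For $x$ in phase $q$, let $z(x)=z_q$. With $B(x)=\{y<x:z(y)\ge x\}$, define
$$N(x)=\int_{B(x)}\mathbb E\chi(y,\theta)\,dy,\qquad H(x)=\int_{B(x)}\mathbb E[p\chi(y,\theta)]\,dy,$$
and put $\tau(x)=x-H(x)$ and $\ell(x)=z(x)-x$. Then $0\le\tau\le\tau+\ell\le1$. In analogy with (1), a job arriving at $x$ finishes at $\tau(x)+\ell(x)$ if it is selected and at $\tau(x)$ otherwise.

The plan is *admissible* if $N(x)\le\alpha$ for all $x$. Its cost is
$$\Phi(\pi)=\int_0^1\mathbb E\big[(1-\chi)f(\theta,\tau)+\chi f(\theta,\tau+\ell)\big]\,dx .$$
Let $\Phi^*(\alpha)$ be the infimum of this cost over admissible plans.

### 3.1 From plans to schedules

To *execute* an admissible plan, select job $j$ with probability $\chi(j/n,\theta_j)$, independently of all other jobs. A selected job receives $r(j)=\lfloor nz(j/n)\rfloor$, unless the stack is full, in which case it is refused and stays in place. The resulting schedule is feasible, and no look-ahead is used.

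First ignore the capacity. Each $B_j$ consists of the selected jobs of at most $Q$ intervals. By Observation 3 and convergence of Riemann sums, w.h.p.
$$|B_j|=nN(j/n)+o(n),\qquad H_j=nH(j/n)+o(n),$$
uniformly in $j$. The capacity is therefore exceeded by at most $o(n)$. Since no job leaves the stack during a phase, enforcing the capacity causes only $o(n)$ refusals per phase.

By (1), for every job that is not refused, $C_j/n$ is within $o(1)$ of its planned value $t_j$. For fixed $\eta>0$, its cost thus lies between $f(\theta_j,t_j-\eta)$ and $f(\theta_j,t_j+\eta)$. By Observation 3, the averages of these two bounds converge to values within $2\omega(\eta)$ of $\Phi(\pi)$. Hence the cost of the execution converges to $\Phi(\pi)$.

### 3.2 From schedules to plans

We now show that knowing the whole instance does not help. Fix $\eta>0$ with $1/\eta$ an integer, and let $K=\eta^{-2}$. Call the multiples of $\eta$ in $[0,1]$ *grid points*. Partition the range of $\theta$ into finitely many cells on which $p$, and $f(\cdot,t)$ for each grid point $t$, vary by at most $\eta$. Cells of probability zero are discarded.

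W.h.p., every interval $I$ contains $|I|\Pr(\Gamma)+o(n)$ jobs of each cell $\Gamma$, and $P(1,j)=j+o(n)$ for all $j$. Take any feasible schedule $\sigma$ of such an instance. Below, constants in $O(\cdot)$ depend only on $M$ and $\sup|f|$, and all estimates are uniform in $\sigma$.

*Rounding the moves.* Cut the input into $K$ blocks whose sizes differ by at most one. Call job $i$ *selected* if $r(i)$ lies in a later block than $i$. In that case, let $r'(i)$ be the last job of the block preceding that of $r(i)$. Otherwise let $r'(i)=i$. Then $r'\le r$, and $r'$ again satisfies Definition 1. We mark the quantities belonging to $r'$ by a prime.

If $k\in B_j\setminus B'_j$, then $r(k)$ lies in the block of $j$. At most $1/\eta$ blocks contain $r(k)$ for more than $\eta n$ jobs $k$, and these blocks contain $O(\eta n)$ jobs in total. For every other job, (1) gives
$$C_j\ge C'_j-M\eta n. \tag{2}$$

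*Constructing the plan.* Along the selected jobs of a block, $r'$ is non-increasing and takes at most $K$ values. Split each block into at most $K$ intervals, so that $r'$ is constant on the selected jobs of each interval. Scaled by $1/n$, these intervals are the phases. The unloading point of a phase is its common value of $r'/n$, or its own right end if it has no selected job. Feasibility of $r'$ gives condition 2 of Definition 4.

If interval $I$ contains $k_{I,\Gamma}$ selected jobs of cell $\Gamma$, set
$$\chi=\min\Big\{1,\frac{k_{I,\Gamma}}{|I|\Pr(\Gamma)}\Big\}$$
on this phase and cell. Then $|I|\Pr(\Gamma)\chi$ is at most $k_{I,\Gamma}$ and differs from it by $o(n)$.

Within a phase, $N$ is largest at the right end $j/n$. There, $nN$ is at most the number of selected jobs $k\le j$ with $r'(k)\ge j$. These jobs satisfy $r(k)>j$ and so belong to $B_{j+1}$. Hence the plan $\pi$ is admissible.

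*Comparing the costs.* Let $j\in I$, and let $x$ lie in the phase of $I$. The sets $B'_j$ and $B(x)$ involve the same earlier phases, and $|I|=O(\eta^2n)$. There are at most $K^2$ phases, so $H'_j=nH(x)+O(\eta n)$ for large $n$.

By (1) and (2), we can therefore choose grid points $s_I$ and $t_I$ with the following properties. Throughout the phase, they are within $O(\eta)$ of $\tau$ and $\tau+\ell$, respectively. Apart from $O(\eta n)$ exceptions in total, the unselected jobs of $I$ have $C_j\ge ns_I$ and the selected ones have $C_j\ge nt_I$. Using monotonicity and summing cell by cell, we get
$$\begin{aligned}F(\sigma)&\ge\sum_I\frac{|I|}{n}\,\mathbb E\big[(1-\chi)f(\theta,s_I)+\chi f(\theta,t_I)\big]-O(\eta)-o(1)\\&\ge\Phi(\pi)-2\omega(O(\eta))-O(\eta)-o(1).\end{aligned}$$
Since $\eta$ is arbitrary, we have proved the following.

**Theorem 5.** *For every regular $f$, the minimum of $F$ over feasible schedules converges to $\Phi^*(\alpha)$. The cost of executing an admissible plan $\pi$ converges to $\Phi(\pi)$.*

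### 3.3 A lower bound for plans

Since $y\in B(x)$ exactly when $y<x\le z(y)$, Fubini's theorem gives
$$\int_0^1\tau\,dx=\frac12-\int_0^1\ell\,\mathbb E[p\chi]\,dx. \tag{3}$$
In both of our applications, this lets us write the cost of every plan as
$$\Phi(\pi)=\frac12-\int_0^1\mathbb E[\chi g_x]\,dx,\qquad\text{where}\quad \mathbb E(g_x-\lambda)^+=\psi(\ell(x),\lambda)\quad(\lambda\ge0). \tag{4}$$
The *gain* $g_x(\theta)$ may depend on the plan, but the function $\psi$ does not. We interpret $\lambda$ as the price of stack space. Parts of a plan that use the same space one after the other share this price in proportion to their lengths.

**Lemma 6.** *Assume (4). Let $\Psi:[0,1]\times[0,\infty)\to[0,\infty)$ satisfy:*

*(a) $\Psi(T,\lambda)-\Psi(T',\lambda)\ge\int_{T'}^T\psi(t,\lambda)\,dt$ whenever $T'\le T$;*

*(b) for each $\kappa\ge0$, the function $T\mapsto\Psi(T,\kappa T)$ is superadditive on $[0,1]$.*

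*Then $\Phi^*(\alpha)\ge\frac12-\lambda\alpha-\Psi(1,\lambda)$ for all $\lambda\ge0$.*

*Proof.* Fix an admissible plan. Call a union $(a,b]$ of consecutive phases *closed* if all their unloading points are at most $b$. Its *load* is the maximum of $\int_{B(x)\cap(a,b]}\mathbb E\chi\,dy$ over $x\in(a,b]$. We claim that a closed interval with load at most $s\ge0$ satisfies
$$\int_a^b\mathbb E[\chi g_x]\,dx\le\lambda s+\Psi(b-a,\lambda)\qquad\text{for all }\lambda\ge0. \tag{5}$$
We use induction on the number of phases, the empty case being trivial. Let $(a,a']$ be the first phase and $z$ its unloading point.

If $z<b$, then $(a,z]$ and $(z,b]$ are closed and have load at most $s$. Put $\kappa=\lambda/(b-a)$, and apply (5) to them with prices $\kappa(z-a)$ and $\kappa(b-z)$. These prices sum to $\lambda$, so (b) gives the claim.

If $z=b$, let $u=\int_a^{a'}\mathbb E\chi\,dx\le s$. Since $\chi g_x\le\lambda\chi+(g_x-\lambda)^+$, the first phase contributes at most
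$$\lambda u+\int_{b-a'}^{b-a}\psi(t,\lambda)\,dt.$$
The interval $(a',b]$ is closed and has load at most $s-u$. It contributes at most $\lambda(s-u)+\Psi(b-a',\lambda)$, and (a) gives the claim.

The lemma is the case $(a,b]=(0,1]$ and $s=\alpha$. ∎

## 4 Total weighted completion time

Let $f=wt$. By (3), representation (4) holds with $g_x=(p-w)\ell(x)$. Let $V$ be uniform on $[0,1]$ and independent of $\theta$, and put $Y=(p-w)V$. Define
$$\Psi(T,\lambda)=\int_0^T\mathbb E\big((p-w)t-\lambda\big)^+dt .$$
Condition (a) holds with equality. Condition (b) holds because $\Psi(T,\kappa T)=T^2\,\mathbb E(Y-\kappa)^+$. Hence $\Phi^*(\alpha)\ge\frac12-G(\alpha)$, where
$$G(\alpha)=\min_{\lambda\ge0}\big\{\lambda\alpha+\mathbb E(Y-\lambda)^+\big\}.$$

To attain this bound, let $\lambda_\alpha$ be the least $\lambda\ge0$ with $\Pr(Y>\lambda)\le\alpha$. Since $Y$ has no positive atoms, either $\lambda_\alpha=0$ or $\Pr(Y>\lambda_\alpha)=\alpha$. The plan with one phase and $\chi=\mathbf 1\{(p-w)(1-x)>\lambda_\alpha\}$ is admissible, and its total gain is
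$$\mathbb E[Y;\,Y>\lambda_\alpha]=\lambda_\alpha\alpha+\mathbb E(Y-\lambda_\alpha)^+.$$
Together with Theorem 5, this yields the following result.

**Theorem 7.** *The minimum of $n^{-2}\sum_jw_jC_j$ over feasible schedules converges to $\frac12-G(\alpha)$. The same limit is attained by stacking job $j$ whenever there is room and*
$$(p_j-w_j)(1-j/n)>\lambda_\alpha,$$
*and unloading only at the end. Moreover, $G(\alpha)$ takes its largest value $\frac12\mathbb E(p-w)^+$ exactly when $\alpha\ge\Pr(p>w)$.*

### 4.1 Comparison with unrestricted resequencing

By the rule of Smith (1956), the unrestricted optimum is $\sum_jp_jw_j+\sum_{i<k}\min\{p_iw_k,p_kw_i\}$. Divided by $n^2$, it converges to
$$Z=\tfrac12\mathbb E\min\{pw',p'w\},$$
where $(p',w')$ is an independent copy of $(p,w)$. The initial sequence has limit $\frac12$.

Let $\Pi=\mathbb E(p-w)^+=1-\mathbb E\min\{p,w\}$. From $\min\{pw',p'w\}\ge\min\{p,w\}\min\{p',w'\}$ we get $2Z\ge(1-\Pi)^2$. This is the classical inequality between the Gini and Pietra indices (see, e.g., Gastwirth 1972). Since $G(1)=\Pi/2$, it follows that
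$$\tfrac12-Z\le(2-\Pi)\,G(1)\le 2G(1).$$
For sharpness, let $p=1$, and let $w$ take the values $0,1,2$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$. Then $G(1)=\varepsilon/2$ and $\frac12-Z=\varepsilon-\varepsilon^2$.

**Corollary 8.** *In the limit, an unlimited stack achieves at least half of the reduction in total weighted completion time offered by unrestricted resequencing. The constant $1/2$ is best possible.*

Randomness is essential here. With unit weights, the savings of the moves add up, and $i\to j$ saves $\sum_{k=i+1}^j(p_i-p_k)$. On the sequence with processing times $2,\dots,2,3,1$, a stack therefore saves at most $2$, whereas sorting saves $n$.

## 5 Minimization of maximum lateness

Maximum lateness is not additive, so we argue directly. Let $\delta_0$ be the essential infimum of $\delta$. For every $\varepsilon>0$ there is w.h.p. a job $j$ with
$$P(1,j)\ge(1-\varepsilon)n,\qquad\delta_j\le\delta_0+\varepsilon. \tag{6}$$
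Hence $L_{\max}/n\to1-\delta_0$ for the initial sequence. To do better, the stack must hold much work when this job arrives, and the jobs near its bottom must have large due dates.

**Definition 9.** For $\lambda\ge0$, let $c_\lambda(u)$ be the unique $c>0$ with
$$\mathbb E\big[(cp-\lambda)^+;\ \delta\ge u\big]=1,$$
or $c_\lambda(u)=\infty$ if $\Pr(\delta\ge u)=0$. Let $v_\alpha$ be the largest $v\ge\delta_0$ such that
$$\int_{\delta_0}^vc_\lambda(u)\,du\le1+\lambda\alpha\qquad\text{for all }\lambda\ge0. \tag{7}$$

Intuitively, $c_\lambda(u)$ is the least cost of collecting one unit of work with $\delta\ge u$, if inspecting a job costs $1$ and storing it costs $\lambda$. It is non-decreasing in $u$. Writing $m(u)=\mathbb E[p;\delta\ge u]$, we have $c_0=1/m\ge1$, so $v_\alpha\le\delta_0+1$. The largest $v$ exists by monotone convergence.

Given $v>\delta_0$ and an integer $K$, we write $\Delta=(v-\delta_0)/K$ and $u_s=v-s\Delta$.

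### 5.1 Lower bound

Let $v>v_\alpha$, and choose $\lambda$ violating (7). Lower Riemann sums of $c_\lambda$ tend to its integral, even if the latter is infinite. So for large $K$ there are finite numbers $0<c_s\le c_\lambda(u_s)$ with
$$\Delta\sum_{s=1}^Kc_s>1+\lambda\alpha. \tag{8}$$

Suppose that a feasible schedule has $L_{\max}\le n(1-v-2\varepsilon)$, and take $j$ as in (6). By (1),
$$H_j\ge P(1,j)-C_j\ge n(v-\delta_0)=K\Delta n.$$
Each $k\in B_j$ has $C_k\ge(1-\varepsilon)n-H_k$, and hence $\delta_k\ge v-H_k/n$. Moreover, $B_k=B_j\cap\{1,\dots,k-1\}$ by Definition 1.

For $s=1,\dots,K$, let $J_s$ consist of the jobs $k\in B_j$ with $(s-1)\Delta n\le H_k<s\Delta n$. These jobs have $\delta_k\ge u_s$, and their total processing time is at least $\Delta n-M$. The sets $J_s$ lie in disjoint intervals $I_s$ of the input. By Observation 3, w.h.p. and whatever these intervals are,
$$c_s(\Delta n-M)-\lambda|J_s|\le\sum_{k\in I_s}(c_sp_k-\lambda)^+\mathbf 1\{\delta_k\ge u_s\}\le|I_s|+o(n).$$
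Summing over $s$ gives $n\Delta\sum_sc_s\le n+\lambda S+o(n)$, contrary to (8). Hence w.h.p. every feasible schedule has $L_{\max}>n(1-v-2\varepsilon)$.

### 5.2 Upper bound

If $v_\alpha=\delta_0$, the initial sequence matches the lower bound. Otherwise take $\delta_0<v<v_\alpha$, and choose $K$ so that $v+\Delta\le v_\alpha$. By monotonicity,
$$\Delta\sum_{s=1}^Kc_\lambda(u_{s-1})\le1+\lambda\alpha\qquad\text{for all }\lambda\ge0. \tag{9}$$

A *profile* consists of lengths $x_s>0$ and functions $\chi_s(\theta)\in[0,1]$, $s=1,\dots,K$, such that $\chi_s$ vanishes for $\delta<u_{s-1}$ and $x_s\mathbb E[p\chi_s]=\Delta$. Let $\mathcal C$ be the set of pairs $(X_1,X_2)$ with $X_1\ge\sum_sx_s$ and $X_2\ge\sum_sx_s\mathbb E\chi_s$ for some profile. This set is convex, because all conditions are linear in $(x_s,x_s\chi_s)$.

Given $\lambda$, choose $\chi_s=\mathbf 1\{\delta\ge u_{s-1},\ c_\lambda(u_{s-1})p>\lambda\}$. Multiplying the equation in Definition 9 by $x_s$ gives
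$$x_s+\lambda x_s\mathbb E\chi_s=\Delta\,c_\lambda(u_{s-1}).$$
By (9), $\mathcal C$ therefore contains a point with $X_1+\lambda X_2\le1+\lambda\alpha$.

It follows that $(1,\alpha)$ lies in the closure of $\mathcal C$. Otherwise a linear functional with nonnegative coefficients would separate them strictly. Since $X_1\ge0$ on $\mathcal C$, we could increase its first coefficient slightly and then normalize it to $X_1+\lambda X_2$, a contradiction.

For $0<\varepsilon<1$ we can thus choose a profile with $(1-\varepsilon)\sum_sx_s<1$ and $(1-\varepsilon)\sum_sx_s\mathbb E\chi_s<\alpha$. Execute the plan with phases of lengths $(1-\varepsilon)x_s$ and selection functions $\chi_s$, followed by a phase in which nothing is selected. All unloading points equal $1$. W.h.p. no job is refused, and each of the first $K$ phases stores work $(1-\varepsilon)\Delta n+o(n)$. Consequently:

- A job selected in phase $s$ finishes by $n\big(1-(1-\varepsilon)(s-1)\Delta\big)+o(n)$ and is due no earlier than $n\big(v-(s-1)\Delta\big)$.
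- An unselected job finishes by $n\big(1-(1-\varepsilon)(v-\delta_0)\big)+o(n)$ and is due no earlier than $n\delta_0$.

As $v-\delta_0\le1$, the lateness is at most $n(1-v+\varepsilon)+o(n)$ in both cases. Letting $v\to v_\alpha$ and $\varepsilon\to0$ in the two bounds, we obtain:

**Theorem 10.** *The minimum of $L_{\max}/n$ over feasible schedules converges to $1-v_\alpha$. This value is approached arbitrarily closely by executing plans that unload only at the end.*

### 5.3 Comparison with unrestricted resequencing

Dropping the positive part in Definition 9 shows that $c_\lambda\le(1+\lambda)c_0$. For $\alpha=1$, condition (7) therefore reduces to
$$\int_{\delta_0}^{v}\frac{du}{m(u)}\le1. \tag{10}$$

Without the LIFO constraint it is optimal to sort by due date (Jackson 1955). By the Glivenko–Cantelli theorem, the resulting value of $L_{\max}/n$ tends to
$$L^\circ=\sup_{u>\delta_0}\{1-m(u)-u\}.$$
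The available reduction is thus $R=1-\delta_0-L^\circ$, and $m(u)\ge R-(u-\delta_0)$ for $u>\delta_0$. If $R>0$ and $v=\delta_0+(1-1/e)R$, the integral in (10) is at most
$$\int_0^{(1-1/e)R}\frac{dt}{R-t}=1.$$
Hence $v_1-\delta_0\ge(1-1/e)R$. Equality holds if $\delta$ is uniform on $[0,1]$ and independent of $p$, since then $m(u)=1-u$ and $R=1$.

**Corollary 11.** *In the limit, an unlimited stack achieves at least the fraction $1-1/e$ of the reduction in maximum lateness offered by unrestricted resequencing. This constant is best possible.*

## 6 Minimization of the weighted number of late jobs

Throughout this section, $\delta$ is uniform on $[0,1]$ and independent of $(p,w)$. The initial sequence then has late weight $n/2+o(n)$. The unrestricted optimum is $o(n)$: for any $\varepsilon>0$, it suffices to put the jobs with $\delta_j<\varepsilon$ last and sort the others by due date.

Let $f=w\mathbf 1\{t>\delta\}$. Call a job arriving at $x$ *critical* if $\tau(x)\le\delta<\tau(x)+\ell(x)$, that is, if it is late exactly when selected. This event has probability $\ell(x)$. Since $\mathbb Ef(\theta,\tau)=\tau$, identity (3) gives (4) with
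$$g_x=p\,\ell(x)-w\mathbf 1\{\text{critical}\},\qquad\psi(t,\lambda)=(1-t)\,\mathbb E(pt-\lambda)^++t\,\mathbb E(pt-w-\lambda)^+ .$$

The rules below use $\delta$ only to test whether a job is critical. For them, $\mathbb E[p\chi]$ does not depend on $\tau$. Thus $H$ and $\tau$ can be computed beforehand, and the rules define plans without circularity.

### 6.1 Unlimited stack

For every $\lambda$, take
$$\Psi(T,\lambda)=\int_0^T\psi(t,0)\,dt=\frac{T^2}2-\frac{T^3}3+\int_0^Tt\,\mathbb E(pt-w)^+dt .$$
Condition (a) of Lemma 6 holds since $\psi(t,\lambda)\le\psi(t,0)$. For (b), the value of the polynomial part at $a+b$ exceeds the sum of its values at $a$ and $b$ by $ab(1-a-b)\ge0$. The last integral is convex in $T$ and vanishes at $0$, so it is superadditive as well.

For $\alpha=1$, the resulting bound $\frac12-\Psi(1,0)$ is attained by the plan with one phase and $\chi=\mathbf 1\{g_x>0\}$.

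### 6.2 Limited stack with weights equal to processing times

Now let $w=p$. This is the choice of weights in the hardness proof of Nicosia et al. (2021), and it includes unweighted unit jobs. Here $\psi(t,\lambda)=(1-t)\mathbb E(pt-\lambda)^+$. Define
$$\Psi_1(T,\lambda)=\int_0^T\psi(t,\lambda)\,dt,\qquad\Psi_2(T,\lambda)=2\Psi_1(T/2,\lambda/2),\qquad\Psi=\max\{\Psi_1,\Psi_2\}.$$

*Condition (b).* For fixed $\kappa$ we have $\Psi_1(T,\kappa T)=\varphi(T):=A_0T^2-A_1T^3$, where
$$A_i=\int_0^1t^i\,\mathbb E(pt-\kappa)^+dt.$$
Clearly $A_1\le A_0$. Since $\mathbb E(pt-\kappa)^+/t$ is non-decreasing, Chebyshev's integral inequality for the density $2t$ gives $A_1\ge\frac23A_0$. Furthermore,
$$\varphi(a+b)-\varphi(a)-\varphi(b)=ab\,\big(2A_0-3A_1(a+b)\big). \tag{11}$$
This is nonnegative for $a+b\le2/3$ and nonpositive for $a+b=1$.

Consider the sum of $\varphi$ over the parts of a finite partition of $T\le1$. If there are three or more parts, the two smallest add up to at most $2/3$ and can be merged without loss. With two parts $a$ and $b$, the sum is affine in $ab\in[0,T^2/4]$ by (11). The maximum over all partitions is therefore
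$$\max\{\varphi(T),2\varphi(T/2)\}=\Psi(T,\kappa T).$$
Such a maximum is superadditive in $T$, which proves (b).

*Condition (a).* For $T\le2/3$, (11) shows that $\Psi=\Psi_1$. For $T\ge2/3$,
$$\partial_T\Psi_2=\tfrac12(1-T/2)\,\mathbb E(pT-\lambda)^+\ge(1-T)\,\mathbb E(pT-\lambda)^+=\psi(T,\lambda).$$
So both $\Psi_1$ and $\Psi_2$ satisfy (a) on $[2/3,1]$, and hence so does their maximum. The two ranges together give (a).

By (11), $\Psi=\Psi_2$ at $T=1$. Lemma 6 with $\lambda=2\mu$ now gives $\Phi^*(\alpha)\ge\frac12-\widetilde G(\alpha)$, where
$$\widetilde G(\alpha)=2\min_{\mu\ge0}\Big\{\mu\alpha+\int_0^{1/2}(1-t)\,\mathbb E(pt-\mu)^+dt\Big\}.$$

To attain this bound, use the phases $(0,\frac12]$ and $(\frac12,1]$, each unloaded at its own end. Select the non-critical jobs with $p\,\ell(x)>\mu$. Each phase has load
$$\nu(\mu)=\int_0^{1/2}(1-t)\Pr(pt>\mu)\,dt$$
and gain $\mu\nu(\mu)+\Psi_1(\frac12,\mu)$. The function $\nu$ is continuous, and $\nu(0)=3/8$. For the least $\mu\ge0$ with $\nu(\mu)\le\alpha$, the plan is admissible and $\mu\nu(\mu)=\mu\alpha$. It therefore attains the bound. We summarize both cases.

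**Theorem 12.** *Let $\delta$ be uniform on $[0,1]$ and independent of $(p,w)$. The minimum of $n^{-1}\sum_jw_jU_j$ over feasible schedules has the following limit.*

*(i) If $\alpha=1$, the limit is $\frac13-\int_0^1t\,\mathbb E(pt-w)^+dt$. It is attained by a plan that unloads only at the end.*

*(ii) If $w=p$, the limit is $\frac12-\widetilde G(\alpha)$ for every $\alpha$, and it equals $\frac13$ for $\alpha\ge\frac38$. It is attained by a plan that empties the stack halfway and at the end.*

The intermediate unloading in (ii) saves capacity. A plan that unloads only at the end has cost $1/3$ only if it selects almost every non-critical job, and this requires $\alpha\ge\int_0^1x\,dx=1/2$.

## 7 Analysis of the stack size effect

We evaluate the limits for continuous versions of the uniform distributions used by Nicosia et al. (2021). They scale due dates by $P(1,n)$ instead of $n$. This shifts each due date by $o(n)$ and affects none of the proofs.

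**Total weighted completion time.** Let $p$ and $w$ be independent and uniform on $[0,2]$. Then $pw'/4$ and $p'w/4$ are independent, with tail probability $1-t+t\ln t$. Hence
$$Z=2\int_0^1(1-t+t\ln t)^2dt=\frac7{27}.$$
For $0\le s\le2$ we have $\Pr(p-w>s)=(2-s)^2/8$. Writing $\lambda_\alpha=2y$ and integrating gives, for $\alpha<1/2$,
$$\alpha=\frac{1-y^2}2+y\ln y,\qquad G(\alpha)=\frac16+\frac{y^2}2-\frac{2y^3}3+y^2\ln y\qquad(0<y<1).$$
For $\alpha\ge1/2$ we have $G(\alpha)=1/6$, so the ratio to the unrestricted optimum tends to $\frac13/\frac7{27}=\frac97$. The plateau thus persists for large instances, at a gap of $2/7\approx28.6\%$.

**Maximum lateness.** Let $\delta$ be independent of $p$ and uniform on an interval of length $D\in(0,1]$. Then $R=D$, and (10) gives $v_1-\delta_0=D(1-e^{-1/D})$. For an unlimited stack, the gap to the unrestricted optimum, divided by $P(1,n)$, therefore tends to
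$$De^{-1/D},$$
whatever the distribution of $p$.

By independence, $c_\lambda\le c_0+\lambda$, so this gap is already reached for $\alpha\ge D(1-e^{-1/D})$. For unit jobs we have $c_\lambda=c_0+\lambda$, and hence $v_\alpha=\min\{v_1,\delta_0+\alpha\}$.

**Number of late jobs.** For $p=w=1$ and $\alpha\le3/8$, the threshold in Section 6.2 satisfies $(1-\mu)^2=\frac14+2\alpha$. The limiting fraction of late jobs is then
$$\frac{5+(1+8\alpha)^{3/2}}{12}-2\alpha .$$

| $\alpha$ | $\to0$ | 0.05 | 0.1 | 0.25 | 0.375 | 0.5 | 1 |
|---|---|---|---|---|---|---|---|
| Gap for $\sum w_jC_j$ (%) | 92.9 | 71.8 | 58.5 | 37.0 | 30.1 | 28.6 | 28.6 |
| $L_{\max}/n$ | 1 | 0.950 | 0.900 | 0.750 | 0.625 | 0.500 | 0.368 |
| $\sum U_j/n$ | 0.500 | 0.455 | 0.418 | 0.350 | 0.333 | 0.333 | 0.333 |

*Table 1. Limits computed from the formulas. The first row has independent $p,w$ uniform on $[0,2]$. The other rows have unit jobs and $\delta$ uniform on $[0,1]$.*

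## 8 Conclusions

We have studied what a LIFO buffer achieves on a long sequence of independent, identically distributed jobs with bounded data, when its capacity is proportional to the number of jobs. For regular additive objectives and for maximum lateness, advance knowledge of the sequence has no first-order value. For total weighted completion time and maximum lateness, it suffices to unload once. For late jobs with independent uniform due dates and weights equal to processing times, unloading twice is optimal and can save capacity.

Several questions remain open. For late jobs with other continuous due date distributions, including the narrower windows tested by Nicosia et al. (2021), Theorem 5 characterizes the limit, but we have no closed form. We have not estimated finite-size corrections, which a quantitative comparison with experiments on 50 or 100 jobs would need. Stacks of constant capacity also require a finer analysis, since their effect vanishes on the scale considered here.
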